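# L♮-Convexity and Affine Policies in Robust Supply Chains with One Demand Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Iancu, Sharma and Sviridenko proved that affine policies are worst-case optimal for a single inventory with convex costs and interval demand. We study what remains of this result when the state has any dimension. Our systems are driven by one demand stream, and their cost is L♮-convex in the cumulative flows and demands. They include serial and assembly systems with backlogging, lead times, capacities and cumulative order bounds.

For interval demand, suppose that some non-anticipative policy meets given bounds on differences of cumulative flows. We show that these bounds are also met by an affine policy that replays demand with fixed delays, and that two scenarios suffice to find it.

For worst-case total cost, we bound the factor by which the uncertainty set must shrink before an affine policy matches the original optimum. Over $T$ periods, the largest such factor is $\Theta(\sqrt{\log T})$ for interval demand. When the cost is a sum of convex functions of differences, it is $O(1)$ under square-root bounds on demand over all time windows, and $\Theta(\log T)$ under bounded forecast updates with nonnegative effects. The constants are large, but no bound depends on the number of echelons, the lead times or the cost functions.

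## 1 Introduction

A dynamic robust problem can in principle be solved by Dynamic Programming (DP), at a cost that grows quickly with the dimension of the state. The usual remedy is to make every decision an affine function of the observed disturbances [Ben-Tal et al., 2004]. This gives a tractable program, but does not say how much has been lost.

Iancu et al. [2013], extending Bertsimas et al. [2010], used convexity and supermodularity to show that nothing is lost in the flexible-commitment model of Ben-Tal et al. [2005], once its cumulative order bounds are removed. In that model the state is a single inventory level. We consider the multi-echelon version.

**Problem 1.** *A serial or assembly system supplies one product over $T$ periods, and unmet demand is backlogged. Each stage has its own lead time. Orders, cumulative orders, inventories and backlogs carry convex costs and may be subject to bounds. Capacities and commitments are chosen before the first period. The goal is to choose these, together with ordering policies, so as to minimize the worst-case cost.*

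Affine policies have been applied to such systems [Ben-Tal et al., 2009], but they can be suboptimal even for one inventory with cumulative order bounds [Bertsimas et al., 2010].

Most performance results concern two stages. They include approximation bounds [Bertsimas and Goyal, 2012, El Housni and Goyal, 2021] and conditions for exactness [Georghiou et al., 2026, Leclère, 2026]. For many stages, Thomä et al. [2023] bound the loss of piecewise affine policies in covering problems, a class that excludes fixed capacities. Murthy and Padmanabhan [2026] prove affine optimality for distributionally robust problems with affine rewards and decomposable action sets. None of these results covers Problem 1.

Our approach is to write every flow in cumulative form. Each cost in Problem 1 then depends on the difference of two variables, so the total cost is L♮-convex [Murota, 2003]. This change of variables is familiar in stochastic inventory theory [Zipkin, 2008], where it yields comparative statics. We use it to convert an arbitrary policy directly into an affine one, without a Bellman recursion. Our contributions are as follows.

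- **Exact feasibility.** For interval demand and bounds on differences of cumulative flows, *delay policies* are feasible whenever any policy is (Theorem 1). These are affine policies in which each cumulative flow copies cumulative demand with a fixed lag. They are time-varying versions of the policies assumed in the guaranteed-service model [Simpson, 1958, Graves and Willems, 2000].

- **A sharp bound for all L♮-convex costs.** For interval demand, a delay policy matches the worst-case cost of any policy once the intervals are shrunk by $O(\sqrt{\log T})$. No smaller order suffices, even for general affine policies (Theorems 2 and 3).

- **Two other demand models.** For sums of convex costs on differences, the factor is an absolute constant under square-root demand bounds. Under bounded forecast updates with nonnegative effects, it is $\Theta(\log T)$. Iancu et al. [2013] suggested that affine policies might be optimal in robust versions of such forecast models. Our bound limits how far from optimal they can be.

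Section 2 states the model and two questions. Sections 3 and 4 answer them and return to Problem 1. Section 5 concludes, and the Appendix proves two lemmas.

### 1.1 Notation

Scalar functions act on vectors componentwise, as do the maximum $\vee$ and the minimum $\wedge$. We write $\mathbf 1$ for the all-ones vector, $z_+=\max(z,0)$, and $\operatorname{sign}(0)=0$. For a vector $x$ and a pair of indices $e=(u,v)$, we put $x_e=x_u-x_v$.

## 2 Problem Statement

**Demand.** A scenario is a vector $\xi$ of shocks in a polytope $\Xi=-\Xi\subset\mathbb R^n$. Shock $j$ is observed in period $\sigma(j)\in\{1,\dots,T\}$. Cumulative demand through period $t$ is $\mu_t+w_t(\xi)$, where $\mu_t$ is nominal, $w_t$ is linear, and $\mu_0=w_0=0$. We consider three models.

**[D1]** *Intervals.* Here $\sigma(j)=j$, $\Xi=[-1,1]^T$ and $w_t=\sum_{j\le t}a_j\xi_j$, with $a_j>0$.

**[D2]** *Square-root bounds.* Here $\sigma(j)=j$ and $w_t=\sum_{j\le t}\xi_j$. The set $\Xi\subset\mathbb R^T$ is defined by $|w_t-w_s|\le(a_{s+1}+\dots+a_t)^{1/2}$ for all $s<t$, with $a_j>0$.

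**[D3]** *Forecast updates.* Here $\Xi=[-1,1]^n$ and $w_t=\sum_j a_{jt}\xi_j$. The coefficient $a_{jt}$ is zero for $t<\sigma(j)$ and is nondecreasing in $t$.

Model [D2] is a two-sided form of the bound used by Graves and Willems [2000]. In [D3], a positive shock raises current and future demands by arbitrary nonnegative amounts. It is a robust version of the forecast-evolution model of Heath and Jackson [1994].

In [D1] and [D2], put $A_t=a_1+\dots+a_t$. Let $w^\xi:\mathbb R\to\mathbb R$ be the piecewise linear interpolation of the values $w^\xi(A_t)=w_t(\xi)$, taken to be constant on each side of $[0,A_T]$.

**Policies.** Let $V$ be a finite set of nodes. It contains the *demand nodes* $0,\dots,T$, and every other node is a decision. Each node has an information time $s(v)\in\{0,\dots,T\}$, with $s(t)=t$ for demand nodes.

A *policy* is a map $f:\Xi\to\mathbb R^V$ such that $f_t=\mu_t+w_t$ at demand nodes, and $f_v$ depends only on the shocks with $\sigma(j)\le s(v)$. An *affine policy* has the form $x+\Lambda\xi$, where:

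- $x$ is a *plan*, meaning a vector with $x_t=\mu_t$ at demand nodes;
- $\Lambda$ is a *linear rule*, meaning that $(\Lambda\xi)_t=w_t(\xi)$ and that $(\Lambda\xi)_v$ uses only the shocks with $\sigma(j)\le s(v)$.

In [D1], a *delay policy* is an affine policy of the form

$$f_v(\xi)=x_v+w^\xi(\theta_v),\qquad 0\le\theta_v\le A_{s(v)}. \tag{1}$$

It has two parameters per decision. For example, $\theta_v=A_t$ makes flow $v$ equal to a constant plus the cumulative demand through period $t$.

**Costs.** The cost in scenario $\xi$ is $F(f(\xi))$, where $F:\mathbb R^V\to\mathbb R\cup\{+\infty\}$. Infinite values encode constraints. We use one of two assumptions.

**[C1]** $F$ is lower semicontinuous and convex, $F(x+c\mathbf 1)=F(x)$ for all $c\in\mathbb R$, and $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$.

**[C2]** $F(x)=\sum_{e\in E}c_e(x_e)$ for a set of arcs $E\subseteq V^2$, where each $c_e:\mathbb R\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex.

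Since $f_0=0$, assumption [C1] says that the cost is L♮-convex in the remaining coordinates. Assumption [C2] implies [C1].

Problem 1 satisfies [C2] once the first-stage decisions are fixed. Let $X_{i,t}$ be the cumulative order of stage $i$ through period $t$, and let $\ell_i$ be its lead time. The order in period $t$ is $X_{i,t}-X_{i,t-1}$. Up to a constant, the net inventory is $X_{i,t-\ell_i}$ minus the cumulative order of the next stage, or minus cumulative demand at the last stage. Cumulative orders are differences with node $0$.

We ask two questions.

**Problem 2.** *Given bounds on differences of cumulative flows, is an affine policy feasible whenever some policy is?*

**Problem 3.** *Given a policy with worst-case cost at most $J$ on $\Xi$, for which $\alpha$ is there an affine policy with worst-case cost at most $J$ on $\Xi/\alpha$?*

Problem 3 shrinks the uncertainty around the nominal demand and leaves all costs and constraints unchanged. This measure remains meaningful when no affine policy is feasible on $\Xi$. If the cost is positively homogeneous in the deviation from some plan, rescaling turns $\alpha$ into a ratio of worst-case costs.

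## 3 Discussion of Problem 2

For interval demand the answer is yes, in every dimension.

**Theorem 1.** *Assume [D1], and consider constraints $x_e\le b_e$ for $e\in E\subseteq V^2$. The following are equivalent.*

1. *Some policy satisfies the constraints in every scenario.*
2. *There are two vectors $H,L\in\mathbb R^V$, each satisfying the constraints, such that*
$$H_t=\mu_t+A_t,\quad L_t=\mu_t-A_t\quad(0\le t\le T),\qquad 0\le H_v-L_v\le 2A_{s(v)}\quad(v\in V). \tag{2}$$
3. *Some delay policy satisfies the constraints in every scenario.*

The vectors $H$ and $L$ are schedules for the highest and lowest demand paths. The last condition in (2) replaces all the non-anticipativity constraints. It says that the two schedules differ by no more than the demands observed so far.

### 3.1 Proof of Theorem 1

Clearly 3 implies 1.

To show that 1 implies 2, let $f$ be feasible. In the manner of McShane's extension formula [1934], define

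$$M_v(t)=\max_{\xi\in\{-1,1\}^T}\big[f_v(\xi)-w_t(\xi)\big],\qquad H_v=\min_{0\le t\le T}\,[M_v(t)+A_t],\qquad L_v=\min_{0\le t\le T}\,[M_v(t)-A_t].$$

An inequality $f_u\le f_v+b$ passes to $M$, and hence to $H$ and $L$. For a demand node $r$ we have $M_r(t)=\mu_r+|A_r-A_t|$, which gives the equalities in (2). Also $H\ge L$.

Let $s=s(v)$. Since $f_v$ does not depend on later shocks, $M_v(t)=M_v(s)+A_t-A_s$ for $t\ge s$. The minimum defining $L_v$ is therefore attained at some $t\le s$. For this $t$,

$$H_v\le M_v(t)+A_t=L_v+2A_t\le L_v+2A_s.$$

To show that 2 implies 3, use $x=(H+L)/2$ and $\theta=(H-L)/2$ in (1). The function $w^\xi$ is 1-Lipschitz, so

$$f_e(\xi)\le x_e+|\theta_e|=\max(H_e,L_e)\le b_e.\qquad\square$$

### 3.2 Application to Problem 1

Let $y$ collect the capacities and commitments, and let $r(y)$ be their cost. Suppose that each arc is charged for its own worst case. This is so when production capacity, storage space and contractual flexibility are paid for in advance.

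**Corollary 1.** *Assume [D1], and let each $c_e(\,\cdot\,;y)$ be convex. Then*

$$\inf_{y,\,f}\Big[r(y)+\sum_e\sup_{\xi\in\Xi}c_e(f_e(\xi);y)\Big]=\inf_{y,\ (H,L)\text{ satisfying }(2)}\Big[r(y)+\sum_e\max\{c_e(H_e;y),\,c_e(L_e;y)\}\Big],$$

*and the left side is unchanged if $f$ is restricted to delay policies.*

*Proof.* Given $f$, bound each $x_e$ above and below by the extreme values of $f_e$ on $\{-1,1\}^T$. The first construction above gives $H_e$ and $L_e$ within these bounds. Conversely, the delay policy built from $(H,L)$ keeps each $f_e$ between $H_e$ and $L_e$. Convexity of $c_e$ gives both inequalities. □

For jointly convex polyhedral costs, the right side is a linear program about twice the size of the deterministic problem. Corollary 1 concerns a sum of worst cases, whereas Iancu et al. [2013] treat the worst case of a sum. We turn to the latter next.

## 4 Discussion of Problem 3

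**Theorem 2.** *Let a policy have cost at most $J<\infty$ throughout $\Xi$. In each of the following cases, some affine policy has cost at most $J$ throughout $\Xi/\alpha$.*

1. *Under [D1] and [C1], one may take $\alpha=75\sqrt{\log_2(16T)}$ and a delay policy.*
2. *Under [D2] and [C2], one may take $\alpha=900$. Each decision can be a constant plus an average of $w^\xi$ over a fixed past window.*
3. *Under [D3] and [C2], one may take $\alpha=15\log_2(4T)$.*

The growth rates in parts 1 and 3 are necessary.

**Theorem 3.** *There are instances satisfying [C2], with only linear costs and sign constraints, in which every affine policy has a larger worst-case cost on $\Xi/\alpha$ than some policy has on $\Xi$. This holds:*

1. *under [D1], if $T$ is a power of two and $\alpha<\frac12\sqrt{\log_2T}$;*
2. *under [D3], if $T$ is even and $\alpha<\frac16\ln(T/2)$.*

The idea of part 1 of Theorem 2 is as follows. Comparing a policy on the highest and lowest demand paths shows how much cumulative demand each decision follows. A decision may appear to follow demand that it has not yet seen, because it extrapolates. We detect this by running the policy on a random path that is hard to predict over every window. The prediction error tells us how much to lengthen the delay, and L♮-convexity bounds the cost of doing so.

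### 4.1 Proof of Theorem 2

We need three lemmas. The first two are proved in the Appendix.

**Lemma 1.** *Under [C1], for all $m,y\in\mathbb R^V$ and every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$,*

$$F(m+\psi(y))+F(m-\psi(y))\le F(m+y)+F(m-y).$$

**Lemma 2.** *In each demand model there is a random scenario $\eta\in\Xi$, with finite support, such that the following holds for every $s$ and every function $g$ of the shocks observed by time $s$.*

1. *Under [D1], $\mathbb E|w^\eta(\theta)-g(\eta)|\ge(\theta-A_s)/\beta$ for all $\theta\in[A_s,A_T]$, where $\beta=18\sqrt{\log_2(16T)}$.*
2. *Under [D2], $\mathbb E|w_t(\eta)-g(\eta)|\ge(A_t-A_s)^{1/2}/\beta$ for all $t\ge s$, where $\beta=49$.*
3. *Under [D3], $\mathbb E|z^{\mathsf T}\eta-g(\eta)|\ge\beta^{-1}\sum_{j:\sigma(j)>s}z_j$ for all $z\in\mathbb R^n_+$, where $\beta=2\log_2(4T)$.*

Fix a policy $f$ with cost at most $J$. The third lemma shows that it is enough to control the average cost of opposite scenarios.

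**Lemma 3.** *Suppose that a plan $m$, a linear rule $\Lambda$ and a number $\kappa>0$ satisfy*

$$F(m+\kappa\Lambda\xi)+F(m-\kappa\Lambda\xi)\le2J\qquad\text{for all }\xi\in\Xi. \tag{3}$$

*Then there is a plan $x$ such that $x+\Lambda\xi$ has cost at most $J$ on $\Xi/\alpha$, where $\alpha=1+2/\kappa$.*

*Proof.* Put $\varepsilon=1/\alpha$, so that $2\varepsilon=(1-\varepsilon)\kappa$. Let $\pi$ be a distribution on the vertices of $\Xi$, and let $\xi,\xi'$ be independent with law $\pi$. The vector

$$x^\pi=(1-\varepsilon)m+\varepsilon\,\mathbb E[f(\xi')-\Lambda\xi']$$

is a plan, and

$$x^\pi+\varepsilon\Lambda\xi=\mathbb E_{\xi'}\Big[\varepsilon f(\xi')+(1-\varepsilon)\Big(m+\kappa\Lambda\frac{\xi-\xi'}2\Big)\Big].$$

The vector $(\xi-\xi')/2$ lies in $\Xi$ and has a symmetric law. Convexity and (3) give $\mathbb EF(x^\pi+\varepsilon\Lambda\xi)\le J$.

For each vertex $\xi$, the set $C_\xi=\{\pi:F(x^\pi+\varepsilon\Lambda\xi)\le J\}$ is closed. We have shown that every $\pi$ belongs to $C_\xi$ for some $\xi$ in its support. By the Knaster–Kuratowski–Mazurkiewicz lemma, some $\pi$ belongs to all the sets $C_\xi$. Take $x=x^\pi$. Convexity extends the bound from the vertices to all of $\varepsilon\Xi$. □

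All three constructions use the odd part of $f$,

$$o(\xi)=\tfrac12\big(f(\xi)-f(-\xi)\big).$$

At demand nodes $o_t=w_t$, and each $o_v$ depends only on the shocks observed by time $s(v)$. For every $\xi$, the even part $\frac12(f(\xi)+f(-\xi))$ is a plan.

**Proof of part 1.** Define

$$\mathcal C=\{y\in\mathbb R^V:\ F(m+y)+F(m-y)\le2J\text{ for some plan }m\}.$$

This set is convex and contains every $o(\xi)$. By Lemma 1, it is closed under 1-Lipschitz scalar maps, including negation and absolute value.

Let $b$ be $o(\mathbf 1)$ with its entries clipped to $[0,A_T]$. Then $b\in\mathcal C$ and $b_t=A_t$. With $\eta$ from Lemma 2, define

$$q=\mathbb E\,|o(\eta)-w^\eta(b)|,\qquad\theta=(b-\beta q)_+.$$

At demand nodes $q_t=0$, so $\theta_t=A_t$. If $b_v>A_{s(v)}$, Lemma 2 with $g=o_v$ gives $\beta q_v\ge b_v-A_{s(v)}$. Thus $0\le\theta_v\le A_{s(v)}$ at every node, and $\Lambda\xi=w^\xi(\theta)$ is the linear rule of a delay policy.

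Since $w^\eta$ is 1-Lipschitz, $w^\eta(b)\in\mathcal C$. Hence $\frac12|o(\eta)-w^\eta(b)|\in\mathcal C$, and averaging gives $q/2\in\mathcal C$.

Put $\kappa=1/(1+2\beta)$. The vector $\kappa(b-\beta q)$ is a convex combination of $b$ and $-q/2$, so its positive part $\kappa\theta$ lies in $\mathcal C$. That is, some plan $m$ satisfies

$$F(m+\kappa\theta)+F(m-\kappa\theta)\le2J. \tag{4}$$

Lemma 1 with $\psi(z)=\kappa\,w^\xi(z/\kappa)$ now gives (3). Lemma 3 yields the factor $3+4\beta\le75\sqrt{\log_2(16T)}$. □

For the other two parts, [C2] lets us work one arc at a time. Put $\Delta_e=\kappa\max_{\xi\in\Xi}|(\Lambda\xi)_e|$. It suffices to find a finitely supported random scenario $\eta'$ with

$$\Delta_e\le\mathbb E|o_e(\eta')|\qquad\text{for all }e\in E. \tag{5}$$

Indeed, $(a,z)\mapsto c_e(a+z)+c_e(a-z)$ is convex, even in $z$, and nondecreasing in $|z|$. With $m=\frac12\mathbb E[f(\eta')+f(-\eta')]$, Jensen's inequality and (5) give

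$$\sum_e\big[c_e(m_e+\Delta_e)+c_e(m_e-\Delta_e)\big]\le2J, \tag{6}$$

which implies (3).

**Proof of part 2.** We use averaging of Whitney type, as in the Lipschitz extension theorem of Johnson et al. [1986], with windows chosen to lie in the past.

Define a pseudometric on $V$ by $d(u,v)=\beta\,\mathbb E|o_u(\eta)-o_v(\eta)|$. By Lemma 2,

$$A_t-A_{s(v)}\le d(v,t)^2\qquad\text{for every node }v\text{ and demand node }t. \tag{7}$$

With $t$ ranging over demand nodes, put

$$\delta_v=\min_td(v,t),\qquad\theta_v=\max_t\,[A_t-2d(v,t)^2].$$

By (7), $\theta_v\le A_{s(v)}$. At demand nodes, $\delta_t=0$ and $\theta_t=A_t$.

Let $t$ attain the maximum for $v$, let $t'$ attain the minimum, and write $d_*=d(v,t)$. Then

$$2(d_*^2-\delta_v^2)\le A_t-A_{t'}\le(d_*+\delta_v)^2,$$

so $d_*\le3\delta_v$. Now fix $u,v$, and write $d=d(u,v)$ and $\delta=\max(\delta_u,\delta_v)$. Using the maximizer for each node in the definition for the other gives

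$$|\theta_u-\theta_v|\le12\delta d+2d^2. \tag{8}$$

Also $|\delta_u-\delta_v|\le d$.

For $\xi\in\Xi$, we have $|w^\xi(z)-w^\xi(z')|\le|z-z'|^{1/2}$. Within one interpolation interval this follows from the slope. For points in different intervals, write each as a convex combination of its interval's endpoints and use concavity of the square root.

Let $N(\theta,\rho)$ be the mean of $w^\xi$ on $[\theta-\rho^2,\theta]$, with $N(\theta,0)=w^\xi(\theta)$. For $\rho>0$,

$$|\partial_\theta N|=\frac{|w^\xi(\theta)-w^\xi(\theta-\rho^2)|}{\rho^2}\le\frac1\rho,\qquad|\partial_\rho N|=\frac2\rho\,|w^\xi(\theta-\rho^2)-N|\le\frac43.$$

For every $\rho$, we also have $|N(\theta,\rho)-N(\theta',\rho)|\le|\theta-\theta'|^{1/2}$.

Define the linear rule $(\Lambda\xi)_v=N(\theta_v,3\delta_v)$. By (8), moving from $\theta_u$ to $\theta_v$ at $\rho=3\delta$ changes $N$ by at most $14d/3$ if $d<\delta$, and by at most $\sqrt{14}\,d$ otherwise. Changing the second argument adds at most $4d$. Hence $|(\Lambda\xi)_u-(\Lambda\xi)_v|\le9d$.

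Thus (5) holds with $\eta'=\eta$ and $\kappa=1/(9\beta)$. Lemma 3 yields the factor $1+18\cdot49<900$. □

**Proof of part 3.** Number the shocks in order of observation, and put $A_t=\sum_ja_{jt}$. Let $\phi:[0,A_T]\to\mathbb R^n_+$ interpolate linearly between the points $\phi(A_t)=(a_{jt})_j$. Its coordinates are nondecreasing and sum to its argument. Therefore $\|\phi(z)-\phi(z')\|_1=|z-z'|$.

For $z\in\mathbb R^n_+$ and $M\ge0$, let $\operatorname{cut}(z,M)$ be the vector whose $j$-th partial sum is $\min(z_1+\dots+z_j,M)$. Then

$$\|\operatorname{cut}(z,M)-\operatorname{cut}(z',M')\|_1\le2\|z-z'\|_1+|M-M'|. \tag{9}$$

To see this, change one argument at a time. Raising $M$ by $h$ raises the coordinates by at most $h$ in total. Raising $z_i$ by $h$ raises coordinate $i$ by at most $h$, and lowers later coordinates by at most $h$ in total.

Again let $b$ be $o(\mathbf 1)$ clipped to $[0,A_T]$. Define

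$$q_v=\mathbb E|o_v(\eta)-\phi(b_v)^{\mathsf T}\eta|,\qquad\lambda_v=\operatorname{cut}\big(\phi(b_v),(b_v-\beta q_v)_+\big),\qquad(\Lambda\xi)_v=\lambda_v^{\mathsf T}\xi.$$

At demand nodes $q_t=0$ and $\lambda_t=(a_{jt})_j$. By Lemma 2, $\beta q_v$ is at least the mass that $\phi(b_v)$ puts on shocks observed after $s(v)$. The cut removes all of this mass, so $\Lambda$ is a linear rule.

For $e=(u,v)$, we have $|b_e|\le|o_e(\mathbf 1)|$ and $|q_e|\le|b_e|+\mathbb E|o_e(\eta)|$. By (9),

$$\|\lambda_u-\lambda_v\|_1\le3|b_e|+\beta|q_e|\le(3+\beta)\big(|o_e(\mathbf 1)|+\mathbb E|o_e(\eta)|\big).$$

Let $\eta'$ equal $\mathbf 1$ or $\eta$, each with probability one half. Then (5) holds with $\kappa=1/(6+2\beta)$. Lemma 3 yields the factor $13+4\beta\le15\log_2(4T)$. □

### 4.2 Examples and Proof of Theorem 3

Both examples repeat one component. For times $s<t$, an order $R$ is fixed at time $s$, and a shipment $Y$ is chosen at time $t$. With $D_t=\mu_t+w_t$, require $Y\le R$ and $Y\le D_t$. The cost is the stock plus the backlog,

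$$(R-Y)+(D_t-Y).$$

An unrestricted policy can take $Y=\min(R,D_t)$ and pay $|D_t-R|$.

An affine function that is nonnegative on $[-\varepsilon,\varepsilon]^n$ has constant term at least $\varepsilon$ times the $\ell_1$-norm of its linear coefficients. Apply this to $R-Y$ and $D_t-Y$, whose difference is $R-D_t$. At $\xi=0$, a feasible affine policy pays at least $\varepsilon$ times the total coefficient in $D_t$ of the shocks observed after $s$.

**Example 1 (interval demand).** Let $T=2^k$ and $a_j=1$. Use one component for each dyadic interval $I=(i,t]\subseteq(0,T]$ of length at least two, with $s$ its midpoint. The lengths of these intervals sum to $kT$. Every affine policy therefore has worst-case cost at least $kT/(2\alpha)$ on $\Xi/\alpha$.

Now take $R=\mu_t+w_s+(w_s-w_i)$. Then $D_t-R=h_I^{\mathsf T}\xi$, where $h_I$ is $-1$ on the left half of $I$, $+1$ on the right half, and zero elsewhere. These vectors are orthogonal. For $\xi\in\Xi$,

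$$\sum_I|h_I^{\mathsf T}\xi|\le\Big(\sum_I|I|\Big)^{1/2}\Big(\sum_I\frac{(h_I^{\mathsf T}\xi)^2}{|I|}\Big)^{1/2}\le T\sqrt k.$$

This proves part 1. Predicting one half of a dyadic interval from the other is an idea of Drucker [2013]; see also Qiao and Valiant [2019].

**Example 2 (forecast updates).** Let $n=T=2\ell$ and $\sigma(j)=j$. For $t\ge j$, put $a_{jt}=1/\max\{\ell-(t-j),1\}$. Use one component for each $s=1,\dots,\ell$, with $t=s+\ell$.

The part of $D_t$ not known at time $s$ is $\sum_{i=1}^\ell\xi_{s+i}/i$. Every affine policy therefore has worst-case cost at least $\ell\ln\ell/\alpha$ on $\Xi/\alpha$.

Let $R$ be the known part of $D_t$ plus $\sum_{i=1}^\ell\xi_{s-i}/i$, where $\xi_j=0$ outside $1,\dots,T$. Then

$$D_t-R=\sum_{i=1}^\ell\frac{\xi_{s+i}-\xi_{s-i}}i.$$

This is a convolution. Its Fourier multiplier has modulus $2|\sum_{i\le\ell}\sin(i\omega)/i|$, which is less than $4$ by the classical bound on these sine sums. By Parseval's identity and Cauchy–Schwarz, the total cost is at most $\sqrt\ell\cdot4\sqrt T<6\ell$. This proves part 2. □

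Example 2 is a two-stage serial system in which the second stage cannot hold stock. Both lower bounds use the requirement that *every* decision be affine, including the shipments $Y$.

### 4.3 Application to Problem 1

The proof of Theorem 2 starts from a policy that we may be unable to compute. Its guarantee is nevertheless achieved by the usual linear program with affine decisions and affine cost bounds, which is the formulation studied by Iancu et al. [2013].

**Corollary 2.** *Assume [C2] and one of [D1]–[D3], with $\alpha$ as in Theorem 2. Let $r(y)$ and $c_e(z;y)$ be jointly convex and polyhedral, given by explicit pieces and constraints. Consider minimizing*

$$r(y)+\max_{\xi\in\Xi/\alpha}\sum_e\zeta_e(\xi)$$

*over $y$, affine policies $X$, and affine functions $\zeta_e$ with $\zeta_e(\xi)\ge c_e(X_e(\xi);y)$ on $\Xi/\alpha$. This is a linear program of polynomial size. Its value is at most the optimal worst-case cost on $\Xi$ over all $y$ and all policies.*

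*Proof.* The size claim follows by dualizing the robust linear constraints.

Fix $y$ and a policy $f$ with operating cost at most $J$, and take $m,\Lambda,\kappa$ from the proof of Theorem 2. Inequality (6) holds in all three models: under [D1] it is (4), because $\Delta_e=\kappa|\theta_e|$.

Put $\varepsilon=\kappa/(2+\kappa)\ge1/\alpha$. For $\xi^0\in\Xi$, consider the affine policy

$$X(\xi)=\varepsilon f(\xi^0)+(1-\varepsilon)m+\Lambda(\xi-\varepsilon\xi^0).$$

On $\varepsilon\Xi$, the quantity $X_e$ stays within $(1-\varepsilon)\Delta_e$ of $X_e(\varepsilon\xi^0)$. Let $\zeta_e$ be the chord of $c_e$ over this interval, evaluated at $X_e$. Convexity and (6) give $\sum_e\zeta_e(\varepsilon\xi^0)\le J$.

Thus, at every point of $\varepsilon\Xi$, some feasible pair $(X,\zeta)$ has total at most $J$. The total is affine in the point and linear in $\zeta$. The minimax theorem completes the proof. □

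For interval demand, two scenarios again suffice if one accepts a factor of two in cost.

**Corollary 3.** *Assume [D1], [C1] and $F\ge0$, and take $\alpha$ from part 1 of Theorem 2. Minimize $F(H)+F(L)$ subject to (2), with each $A_t$ replaced by $A_t/\alpha$. The value is at most twice the optimal worst-case cost on $\Xi$. Every feasible pair gives a delay policy with cost at most $F(H)+F(L)$ on $\Xi/\alpha$.*

*Proof.* For the first claim, take $H=m+\theta/\alpha$ and $L=m-\theta/\alpha$, and apply Lemma 1 to (4). For the second, take $x=(H+L)/2$ and $\theta=\alpha(H-L)/2$. When $\xi\in\Xi/\alpha$, the vector $w^\xi(\theta)$ is a 1-Lipschitz function of $(H-L)/2$. Apply Lemma 1 and $F\ge0$. □

## 5 Conclusions

With one demand stream, lattice structure in the cumulative flows controls the loss of affine policies in every state dimension. For interval demand, delay policies lose nothing in feasibility, and for total cost they attain the best possible order of shrinkage, $\sqrt{\log T}$. For sums of convex arc costs, the order is constant under square-root bounds and $\log T$ under forecast updates.

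The constants in Theorem 2 have not been optimized and are too large for numerical use. The usual models with lost sales or several retailers fall outside our assumptions. We also leave open whether affine orders alone, with unrestricted deliveries, are optimal for a single inventory with forecast updates.

## 6 Appendix

### 6.1 L♮-Convexity and Contractions

Inequalities like Lemma 1 are known in discrete convex analysis as parallelogram inequalities; see Moriguchi et al. [2020]. We give a proof that allows infinite values.

*Proof of Lemma 1.* Assume that the right side is finite. Let $y_{(0)}<\dots<y_{(k)}$ be the distinct entries of $y$. Let $e^i$ equal $2(y_{(i)}-y_{(i-1)})$ on the nodes where $y\ge y_{(i)}$, and zero elsewhere. For $S\subseteq[k]=\{1,\dots,k\}$, put

$$e(S)=\sum_{i\in S}e^i,\qquad G(S)=F(m-y+e(S)).$$

By convexity and translation invariance, we may assume that $\psi$ has slope $\pm1$ between consecutive entries of $y$. Let $S$ index the slopes $+1$. The claim becomes

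$$G(S)+G([k]\setminus S)\le G(\emptyset)+G([k]). \tag{10}$$

This is trivial for $k=0$. For $k\ge1$ and $Q\subseteq[k-1]$, let $c$ be the largest entry of $e([k-1]\setminus Q)$. That vector equals $c$ wherever $e^k$ is positive. Submodularity, applied to $m-y+e([k])$ and $m-y+e(Q)+c\mathbf 1$, gives

$$G(Q\cup\{k\})+G([k-1])\le G([k])+G(Q). \tag{11}$$

Taking $Q=\emptyset$ shows that $G([k-1])$ is finite.

By symmetry, assume $k\in S$, and take $Q=S\setminus\{k\}$. Induction on the number of layers $e^i$ gives

$$G(Q)+G([k]\setminus S)\le G(\emptyset)+G([k-1]).$$

In particular, $G(Q)$ is finite. Adding (11) and cancelling gives (10). □

### 6.2 Technical Results

The scenarios below combine independent signs at many time scales. Qiao and Valiant [2019] use a related construction for lower bounds on prediction, and part 2 adapts the Lévy–Ciesielski construction of Brownian motion.

For independent fair signs $\epsilon_1,\dots,\epsilon_k$ with sum $Z$, Khintchine's inequality with the constant of Szarek [1976] states that $\mathbb E|Z|\ge\sqrt{k/2}$. By symmetry,

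$$\mathbb E[\epsilon_1\operatorname{sign}Z]=\mathbb E|Z|/k\ge(2k)^{-1/2}. \tag{12}$$

*Proof of Lemma 2, part 1.* We define a family of blocks of periods. Each singleton is a block. For each scale $h\in2^{\mathbb Z}$ and each cell $[jh,(j+1)h)$, $j\in\mathbb Z$, containing some starting point $A_{t-1}$, let $r$ be the largest such $t$. Add the block

$$B_{h,j}=\{t\ge r:\ A_{t-1}<(j+9)h,\ \ h/T\le a_t\le8h\}$$

if it is nonempty. A period occurs at no more than $\log_2(16T)$ scales, and in at most nine blocks at each scale. It therefore lies in at most $k=10\log_2(16T)$ blocks.

Give each block an independent fair sign $\epsilon_B$, and put $\eta_t=\operatorname{sign}\sum_{B\ni t}\epsilon_B$.

Fix $s$ and $\theta$ with $\ell=\theta-A_s>0$. Choose $h$ with $4h\le\ell<8h$, and take the cell $j$ containing $A_s$. Its index $r$ exceeds $s$. Let $z_t$ be the length of $[A_{t-1},A_t]\cap[A_s,\theta]$, so that $\sum_tz_t=\ell$.

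The periods before $r$ contribute less than $h$ to this sum. So do the periods with $a_t<h/T$. Every other period with $z_t>0$ belongs to $B_{h,j}$, except possibly the last one. Hence either $B_{h,j}$ or that last singleton is a block $B$ with

$$B\subseteq\{s+1,\dots,T\},\qquad\sum_{t\in B}z_t\ge(\ell-2h)/2\ge\ell/4.$$

The sign $\epsilon_B$ is independent of all the $\eta_t$ with $t\notin B$ taken together. By (12),

$$\mathbb E|w^\eta(\theta)-g|\ge\mathbb E\big[\epsilon_B(w^\eta(\theta)-g)\big]=\sum_{t\in B}z_t\,\mathbb E[\epsilon_B\eta_t]\ge\frac{\ell}{4\sqrt{2k}}.$$

Since $4\sqrt{20}<18$, the claim follows.

*Part 2.* Use the scales $h\in2^{\mathbb Z}$ with $\frac13\min_ta_t\le h\le A_T$. With independent fair signs, put

$$S_h(z)=\sum_{1\le j\le A_T/h+1}\epsilon_{h,j}\,(1-|z/h-j|)_+.$$

Then $S_h(0)=0$, $|S_h|\le1$, and $S_h$ is $(2/h)$-Lipschitz. Define $\eta$ by

$$w_t(\eta)=\frac1{14}\sum_h\sqrt h\,S_h(A_t).$$

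For $\ell=A_t-A_s>0$,

$$\sum_h2\sqrt h\,\min(1,\ell/h)\le\frac{4\sqrt\ell}{1-2^{-1/2}}<14\sqrt\ell,$$

so $\eta\in\Xi$.

Choose a scale $h\in(\ell/3,2\ell/3]$, and let $j$ be an integer nearest to $A_t/h$. The tent function indexed by $(h,j)$ is at least $1/2$ at $A_t$. It vanishes up to $(j-1)h\ge A_t-3h/2\ge A_s$. Thus $\epsilon_{h,j}$ is independent of the shocks observed by time $s$. Testing against this sign gives

$$\mathbb E|w_t(\eta)-g|\ge\sqrt h/28\ge\sqrt\ell/49.$$

*Part 3.* Let $k=\lceil\log_2T\rceil+1\le\log_2(4T)$. Give each dyadic interval $B\subseteq\{1,\dots,2^{k-1}\}$ an independent fair sign, and put $\eta_j=\operatorname{sign}\sum_{B\ni\sigma(j)}\epsilon_B$. Each sum has $k$ terms.

The case $s=T$ is trivial. For $s<T$, partition $\{s+1,\dots,2^{k-1}\}$ into at most $k$ dyadic intervals $B_i$, and let $\chi=\operatorname{sign}\sum_i\epsilon_{B_i}$. This variable has mean zero and is independent of the shocks observed by time $s$.

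If $\sigma(j)\in B_i$, then $\eta_j$ and $\chi$ are conditionally independent given $\epsilon_{B_i}$. Both have mean zero, so (12) gives

$$\mathbb E[\eta_j\chi]=\mathbb E[\eta_j\epsilon_{B_i}]\,\mathbb E[\chi\epsilon_{B_i}]\ge\frac1{2k}.$$

The claim follows from $\mathbb E|z^{\mathsf T}\eta-g|\ge\mathbb E[\chi(z^{\mathsf T}\eta-g)]$. □
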